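\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\Adv}{\mathrm{Adv}}

\title{Multiscale Delta-Bar-Delta: Competing with the Steepest Learning Rate Schedule on Nonconvex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delta-bar-delta rules adjust the learning rate using inner products of gradients. Song and Yang introduced a retractable variant, RDBD, and stated two guarantees for it on nonconvex mini-batch problems: it descends at least as steeply as the unadjusted learning rate, and it converges when its parameters are tuned. Other hypergradient methods compete with the best learning rate, but they rely on convexity or on a convex surrogate of the loss.

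We give a rule, Multiscale Delta-Bar-Delta (MDBD), that needs neither. It works on any continuously differentiable loss with unbiased stochastic gradients bounded by $\sigma$, and it uses at most one extra stochastic gradient per step. Along its trajectory, its expected total descent over $T$ steps is within any prescribed $\delta$ of that of a given base rate. It is also within $\delta+\widetilde O(\sigma^2\sqrt{A(A+V)T})$ of that of the best schedule in hindsight with height $A$ and total variation $V$. The rule is told neither $A$ nor $V$. The second bound is optimal up to logarithms when $A+V\le A\sqrt T$.

On smooth losses, MDBD needs no knowledge of the smoothness constant or the initial gap. It finds an $\epsilon$-stationary point in $O(\epsilon^{-2})$ steps under a weakening of the assumptions of Song and Yang. Under general noise it asymptotically attains the standard bound for optimally tuned SGD, including the leading constant. We also show that both guarantees stated for RDBD fail as printed.
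\end{abstract}

\section{Introduction}

A stochastic gradient method has to decide how far to move along each direction it computes, and a good step length early in training is often a poor one later. The delta-bar-delta rule and its descendants \cite{jac88,sut92,alap99,bcr18} make this decision from the gradients themselves. For a point $x_t$ and a direction $g_t$, define the \emph{descent} of a learning rate $a$ by
\begin{align*}
D_t(a):=f(x_t)-f(x_t-ag_t),\qquad\text{so that}\qquad D_t'(a)=\langle\nabla f(x_t-ag_t),g_t\rangle .
\end{align*}
The inner product of two consecutive stochastic gradients estimates this derivative at the current rate. It is called the hypergradient, and the rule moves the rate in its direction.

Song and Yang \cite{sy23} proposed the Regrettable Delta-Bar-Delta (RDBD) algorithm, which retracts an adjustment when the next hypergradient has the opposite sign. They assume an $L$-smooth loss with initial gap $\Delta$, and unbiased gradients with $\|g_t\|_2\le\sigma$ and $\langle\nabla f(x_t),g_t\rangle\ge\mu\|g_t\|_2^2$. Their main theorem uses parameters computed from $L,\Delta,\sigma,T$ and has two parts. The first says that every adjusted step is at least as good as the unadjusted step. The second says that $O(\sigma\sqrt{L\Delta}/\epsilon^2)$ steps reach a gradient of norm at most $\epsilon$.

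The last display of their convergence proof bounds the \emph{squared} gradient norm by
\begin{align}\label{eq:sy}
c_\gamma\,\sigma\sqrt{L\Delta/T},\qquad c_\gamma:=\frac1{1-\gamma}+\frac{1+\gamma}2>\frac32,
\end{align}
where $\gamma\in(0,1)$ is a parameter. This corresponds to order $\epsilon^{-4}$ steps. The following examples show that a better analysis of RDBD cannot close the gap.

\begin{theorem}[Limits of RDBD, informal version of Theorem~\ref{thm:rdbd}]\label{thm:rdbd:informal}
With the parameters of \cite{sy23}, both parts of their main theorem fail on a two-dimensional problem that satisfies the assumptions above. For every fixed choice of positive parameters, there is a smooth one-dimensional loss on which RDBD with exact gradients never reduces the gradient norm.
\end{theorem}

In the second example the function $D_t$ is not concave. The hypergradient is positive at every step, yet the steps eventually gain nothing. We therefore measure the hypergradient at a \emph{random} trial rate, and always retract the trial step. One such measurement gives an unbiased estimate of the whole curve $D_t$. We pass it to a hierarchy of delta-bar-delta units, each of which corrects the learning rate at its own resolution. We call the resulting rule Multiscale Delta-Bar-Delta (MDBD, Algorithm~\ref{alg:mdbd}).

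\subsection{Contributions and Results}

\begin{itemize}
\item We replace the comparison with one learning rate by a comparison with the best schedule in hindsight. It concerns the true loss, holds for directions produced by any optimizer, and needs neither convexity nor a Lipschitz gradient. To our knowledge, it is the first such guarantee obtained from noisy hypergradients on nonconvex losses.
\item We prove a lower bound that matches this guarantee up to logarithmic factors.
\item We obtain convergence without knowing $L$, $\Delta$, $\mu$ or the variance. This includes the order $\epsilon^{-2}$ that \cite{sy23} aimed for and, under general noise, the leading constant of tuned SGD.
\end{itemize}

Let $\cS(A,V)$ be the set of schedules $a\in[0,A]^T$ with $\sum_{t<T}|a_{t+1}-a_t|\le V$.

\begin{theorem}[Main result, informal version of Theorem~\ref{thm:main}]\label{thm:main:informal}
Suppose that the stochastic gradients are unbiased and bounded by $\sigma$. Run MDBD with base rate $b\ge0$ and tolerance $\delta>0$.
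\begin{itemize}
\item {\bf Steeper Loss Descent.} For any continuously differentiable $f$, any directions with $\|g_t\|_2\le\sigma$, every $A\ge b$ in the range searched by the algorithm, and every $V\ge0$,
\begin{align*}
\E\sum_{t=1}^Tf(x_{t+1})&\le\E\sum_{t=1}^Tf(x_t-bg_t)+\delta,\\
\E\sum_{t=1}^Tf(x_{t+1})&\le\E\min_{a\in\cS(A,V)}\sum_{t=1}^Tf(x_t-a_tg_t)+\delta+\widetilde O\big(\sigma^2\sqrt{A(A+V)T}\big).
\end{align*}
\item {\bf Convergence.} Let $f$ be $L$-smooth, let $g_t$ be a stochastic gradient at $x_t$, and take $b=0$. If $\E[\|g_t\|_2^2\mid\text{past}]\le\|\nabla f(x_t)\|_2^2/\mu$, then $\E\min_t\|\nabla f(x_t)\|_2\le\epsilon$ after
\begin{align*}
T=O\Big(\frac{L(\Delta+\delta)+\sigma^2\Gamma^4}{\mu\epsilon^2}\Big)
\end{align*}
steps, where $\Gamma$ is logarithmic in the problem parameters and independent of $\epsilon$. If instead the variance is at most $\nu^2$, then with suitable mini-batches, a suitable $\delta$, and $N$ stochastic gradients in total,
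\begin{align*}
\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|_2^2\le(1+o(1))\,\nu\sqrt{2L\Delta/N}.
\end{align*}
\end{itemize}
\end{theorem}

Every schedule that warms up to height $A$ and then decays has $V\le2A$. Thus MDBD competes with all such schedules at once, at a cost of $\widetilde O(A\sigma^2/\sqrt T)$ per step.

As in \cite{sy23}, the competing rates are evaluated at the points and directions of the algorithm's own run. Unlike the statement in \cite{sy23}, our descent guarantee is summed over the steps and holds in expectation. The algorithm must be given $T$ and the bound $\sigma$. The proof of Theorem~\ref{thm:main:informal} is in Appendix~\ref{app:mdbd}.

\section{Related Work}

\paragraph{Learning Rate Adaptation Methods.}
The closest descent guarantees come from online scaled gradient methods \cite{gcyu24,cgyu25}. For smooth convex losses with exact gradients, \cite{cgyu25} competes along the trajectory with the best fixed step size and with slowly varying ones. That paper names the stochastic and nonconvex cases as the next step. Deterministic extensions beyond convexity regularize the feedback \cite{cgyu25b,zgu26}. The stochastic extension \cite{zgyu26} treats convex losses, using either a relative noise condition with large batches or variance reduction. These papers use normalized feedback and also learn matrix step sizes, which we do not consider.

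For stochastic nonconvex problems, Zhuang, Cutkosky and Orabona \cite{zco19} learn the step size from two stochastic gradients per step. Their regret is measured on the quadratic upper bound given by $L$, which must be known, and they ask whether this knowledge can be avoided. We measure regret on the loss itself and do not use $L$.

\paragraph{Online Learning Algorithms.}
Our construction combines several known ideas. Sampling a gradient at a random point of a segment to estimate a difference of function values is used in \cite{zlj20,cmo23}. A hierarchy of local learners is the method of algorithmic chaining \cite{cl99,cggg17}. Comparison with sequences of bounded path length goes back to \cite{zin03}, and \cite{zlz18} gives the optimal rate for convex losses. Nonconvex losses with inexact models or bandit feedback are studied in \cite{hmmr20}. Our aggregation step is a Prod update \cite{cms07} relative to a default action \cite{snl14}, with the weighted normalization of multiscale expert algorithms \cite{bdhn17,clw21}.

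The difficulty specific to our setting is that each round reveals only one noisy derivative. The resulting estimate of $D_t$ is a step function, and its increments do not become small at fine resolutions. We use the fact that they become rare.

\paragraph{Convergence of Nonconvex Stochastic Optimization.}
The standard analysis of tuned SGD \cite{gl13} has leading term $\nu\sqrt{2L\Delta/N}$, whose order is optimal under bounded variance \cite{acd23}. Tuned SGD needs $O(L\Delta/(\mu\epsilon^2))$ steps under strong growth \cite{vbs19}. Grid search recovers the bounded-noise rate without tuning, up to logarithms \cite{ak24,kj24,zya26}, and \cite{mt26} gives a parameter-free method of optimal order. Untuned rates of the right order are therefore known, in some cases under weaker noise assumptions than ours. Our convergence result adds the leading constant, and it follows from the descent guarantee for a single run with no validation stage.

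\section{Preliminary}

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$ and $\ln_+x=\max\{0,\ln x\}$. The indicator of an event is $\one[\cdot]$, and $\Pi$ is Euclidean projection onto the probability simplex. The letter $C$ denotes an absolute constant that may change between occurrences. For a distribution $\pi$ on learning rates, we put $D_t(\pi):=\E_{a\sim\pi}D_t(a)$. Sums over $t$ run over $[T]$ unless stated otherwise.

\subsection{Problem Setup}

We want to minimize $f:\R^d\to\R$, starting from $x_1$. At step $t$, an optimizer supplies a direction $g_t$. The learning rate rule may request one stochastic gradient on the line $\{x_t-sg_t:s\in\R\}$. It chooses $\alpha_t\ge0$, and the next point is $x_{t+1}=x_t-\alpha_tg_t$. Function values are never observed.

We use three conditions, stated formally in Appendix~\ref{app:prelim}.
\begin{itemize}
\item {\bf Bounded unbiased gradients.} Stochastic gradients are unbiased. They and the directions have norm at most $\sigma$. The descent guarantee needs only this condition.
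\item {\bf Smoothness.} For convergence, $\nabla f$ is $L$-Lipschitz, $f$ is bounded below, and $g_t$ is a stochastic gradient at $x_t$.
\item {\bf Strong growth.} For the order $\epsilon^{-2}$, the second moment of $g_t$ is at most $\|\nabla f(x_t)\|_2^2/\mu$.
\end{itemize}
The last condition follows by taking expectations in the condition $\langle\nabla f(x_t),g_t\rangle\ge\mu\|g_t\|_2^2$ of \cite{sy23}.

\section{Multiscale Delta-Bar-Delta Algorithm}

Draw $s$ uniformly from $[0,A]$, and let $h$ be the inner product of $g_t$ with a stochastic gradient at $x_t-sg_t$. Then $Ah\,\one[a>s]$ is an unbiased estimate of $D_t(a)$ for every $a\in[0,A]$. The estimates for two rates at distance $w$ differ only if $s$ falls between them, which has probability $w/A$.

A unit that chooses among rates at distance $w$ can therefore use an update step proportional to $1/w$ without paying more for noise. A schedule of variation $V$ changes its choice at this resolution $O(V/w)$ times, and with that update step each change costs an amount proportional to $w$. The factors of $w$ cancel, so all resolutions cost about the same.

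Section~\ref{sub:defs} defines the algorithm. Sections~\ref{sub:descent} and~\ref{sub:min} describe its guarantees.

\subsection{Definitions and Algorithm}\label{sub:defs}

\begin{definition}[Parameters]\label{def:param}
The inputs are a horizon $T\ge2$, the bound $\sigma$, a reference rate $\alpha_0>0$, a base rate $b\in[0,\alpha_0]$, a tolerance $\delta>0$, and an integer $M\ge0$. Put
\begin{align*}
n:=\lceil\log_2T\rceil,\quad A_i:=2^i\alpha_0,\quad q_i:=\frac1{3(1+|i|)^2},\quad\cI:=\{i\in\mathbb Z:|i|\le M,\ A_i\ge b\}.
\end{align*}
For $e=(i,j)\in\cI\times[n]$, put
\begin{align*}
\eta_e:=\frac{q_i}{2^jA_i\sigma^2},\qquad y_{1,e}:=\frac{q_i}{2j^2}\min\{1,\delta\eta_e\},\qquad\ell_e:=\ln(1/y_{1,e}).
\end{align*}
\end{definition}

Note that $\sum_iq_i<1$ and $\sum_{i,j}q_i/(2j^2)<1$. The input $M$ only determines which scales are available, and none of our error bounds grows with it. The choice $M=n$ covers all heights between $\max\{b,\alpha_0/T\}$ and $\alpha_0T$, up to a factor of two.

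\begin{definition}[Ladder]\label{def:ladder}
Let $e=(i,j)$, $A=A_i$ and $w_k=2^{-k}A$. Ladder $e$ has levels $0,\dots,j$. Level $0$ contains the single point $A/2$. Level $k\ge1$ contains the multiples of $w_k$ in $[0,A]$. A node is a pair $v=(k,c)$, where $c$ is a point of level $k$.

For $k<j$, the children of $(k,c)$ are the two or three nodes $(k+1,c')$ with $|c'-c|\le w_{k+1}$. Such a node holds a probability vector $p_{t,v}$ on its children, initially uniform.

Starting at $v$ and repeatedly drawing a child leads to a point of level $j$. Let $\pi_{t,v}$ be the law of this point, and let $P_{t,v}(s)$ be the probability that it exceeds $s$. For the node of level $0$ we write $\pi_{t,e}$ and $P_{t,e}$.
\end{definition}

\begin{algorithm}[!ht]
\caption{Multiscale delta-bar-delta (MDBD)}\label{alg:mdbd}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State Receive the direction $g_t$.
\State With probability $y_{t,e}$ draw $\alpha_t\sim\pi_{t,e}$. With the remaining probability set $\alpha_t=b$.
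\State Independently, set $I_t=i$ with probability $q_i$ for $i\in\cI$, and $I_t=\bot$ otherwise.
\State Set $r_{t,e}=0$ for all $e$. Vectors $p_{t,v}$ not updated below keep their values.
\If{$I_t=i\in\cI$}
\State Draw $s_t$ uniformly from $[0,A_i]$ and a stochastic gradient $g_t'$ at $x_t-s_tg_t$.
\State $h_t\gets\langle g_t',g_t\rangle$ and $\wh h_{t,i}\gets A_ih_t/q_i$
\For{each ladder $e=(i,j)$, $j\in[n]$}
\State $r_{t,e}\gets\wh h_{t,i}\,(P_{t,e}(s_t)-\one[b>s_t])$
\For{each node $v=(k,c)$ of $e$ with $k<j$ and $|s_t-c|<w_k$}
\State $p_{t+1,v}\gets\Pi\big(p_{t,v}+2^k\eta_e\wh h_{t,i}\,(P_{t,u}(s_t))_{u\text{ child of }v}\big)$
\EndFor
\EndFor
\EndIf
\State $y_{t+1,e}\gets y_{t,e}(1+\eta_er_{t,e})\exp(-\eta_e\lambda_t)$, with the least $\lambda_t\ge0$ giving $\sum_ey_{t+1,e}\le1$
\State $x_{t+1}\gets x_t-\alpha_tg_t$
\EndFor
\end{algorithmic}
\end{algorithm}

At most two nodes per level satisfy $|s_t-c|<w_k$, and all other nodes have $P_{t,v}(s_t)\in\{0,1\}$. Hence the bookkeeping in one step consists of $O(n^2+Mn)$ scalar operations and one monotone scalar equation for $\lambda_t$. It does not depend on $d$.

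\subsection{Steeper Descent Guarantee}\label{sub:descent}

\begin{theorem}[Informal version of Theorems~\ref{thm:descent} and~\ref{thm:lower}]
In expectation, the total descent of MDBD falls short of that of the base rate by at most $\delta$. It falls short of that of the best schedule in $\cS(A,V)$ by at most $\delta+\widetilde O(\sigma^2\sqrt{A(A+V)T})$. If $A+V\le A\sqrt T$, then every learning rate rule has shortfall $\Omega(\sigma^2\sqrt{A(A+V)T})$ for some smooth loss and some sequence of directions.
\end{theorem}

The upper bound has the same dependence on $T$ and $V$ as the optimal bound for convex losses \cite{zlz18}, up to logarithms. The proofs are in Appendices~\ref{sub:descent_proof} and~\ref{app:lower}.

\subsection{Minimizing Guarantee}\label{sub:min}

The total descent of any run is at most $\Delta$. So a lower bound on the one-step descent of a good constant rate gives a convergence bound for MDBD, even though MDBD does not know that rate.

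\begin{theorem}[Informal version of Theorem~\ref{thm:conv}]
With a tuned base rate, the average squared gradient norm of MDBD is at most $\sigma\sqrt{2L(\Delta+\delta)/T}$ in expectation. With base rate zero, it is $O(1/T)$ under strong growth, and at most $(1+o(1))\nu\sqrt{2L\Delta/N}$ under variance $\nu^2$ with mini-batches.
\end{theorem}

The first bound uses the same information as \cite{sy23}. It is smaller than \eqref{eq:sy} for every $T$ and $\gamma$ once $\delta\le\Delta/8$. The proof is in Appendix~\ref{sub:conv_proof}.

\section{Conclusion}

One noisy hypergradient per step, measured at a random trial rate, is enough to compete with all slowly varying learning rate schedules on a nonconvex loss. Convergence without tuning to $L$ or $\Delta$ follows from this comparison. Our results are theoretical, and we have not tested MDBD on neural networks. We leave open the exact logarithmic factors and the removal of the known bound $\sigma$.

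\appendix
\section*{Appendix}

{\bf Roadmap.} Appendix~\ref{app:prelim} states the assumptions and the basic estimate. Appendix~\ref{app:rdbd} gives the counterexamples for RDBD. Appendix~\ref{app:mdbd} proves the guarantees for MDBD, and Appendix~\ref{app:lower} proves the lower bound.

\section{Preliminary}\label{app:prelim}

\subsection{Definitions and Assumptions}

\begin{assumption}\label{ass:oracle}
The loss $f$ is continuously differentiable. An oracle call at any point $x$ returns a vector of norm at most $\sigma$, whose conditional mean given everything before the call is $\nabla f(x)$. In particular, $\|\nabla f\|_2\le\sigma$. The direction $g_t$ may depend on the past in any way, and $\|g_t\|_2\le\sigma$.
\end{assumption}

\begin{assumption}\label{ass:smooth}
The gradient $\nabla f$ is $L$-Lipschitz, and $f(x_1)-\inf f\le\Delta$, where $L,\Delta>0$. The direction $g_t$ is a fresh oracle call at $x_t$, or an average of such calls.
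\end{assumption}

\begin{assumption}\label{ass:growth}
For some $\mu\in(0,1]$, the conditional second moment of $g_t$ given everything before it is drawn is at most $\|\nabla f(x_t)\|_2^2/\mu$.
\end{assumption}

Let $\cF_t$ be the history up to and including $g_t$, and put $\E_t:=\E[\,\cdot\mid\cF_t]$. The function $D_t$ and all $p_{t,v}$ and $y_{t,e}$ are $\cF_t$-measurable. The function $D_t$ is $\sigma^2$-Lipschitz. We set $\wh h_{t,i}:=0$ when $I_t\ne i$, and $s_t:=0$ when $I_t=\bot$. For $e=(i,j)$, Definition~\ref{def:param} gives
\begin{align}\label{eq:range}
\eta_e|\wh h_{t,i}|\le2^{-j},\qquad\ell_e\le C\big(j+|i|+\ln_+(\alpha_0\sigma^2/\delta)\big).
\end{align}

\begin{definition}\label{def:moment}
A moment bound at scale $i$ is a sequence of integrable $\cF_t$-measurable variables $m_t\ge0$ such that $\E[h_t^2\mid\cF_t,I_t,s_t]\le m_t$ on the event $I_t=i$.
\end{definition}

Both $m_t=\sigma^4$ and $m_t=\sigma^2\|g_t\|_2^2$ are moment bounds at every scale.

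\subsection{Basic Derivation}

\begin{lemma}\label{lem:unbiased}
Let Assumption~\ref{ass:oracle} hold, and let $m_t$ be a moment bound at scale $i\in\cI$. Let $\pi$ be an $\cF_t$-measurable distribution on $[0,A_i]$, and put $P(s):=\pi((s,\infty))$. Then, for every interval $J$ of length $|J|$,
\begin{align*}
\E_t[\wh h_{t,i}P(s_t)]=D_t(\pi),\qquad\E_t\big[\wh h_{t,i}^2\one[s_t\in J]\big]\le\frac{|J|}{A_i}\cdot\frac{A_i^2m_t}{q_i}.
\end{align*}
\end{lemma}

\begin{proof}
We have
\begin{align*}
\E_t[\wh h_{t,i}P(s_t)]=\int_0^{A_i}D_t'(s)P(s)\,\mathrm ds=\E_{a\sim\pi}\int_0^aD_t'(s)\,\mathrm ds=D_t(\pi),
\end{align*}
where the first step uses unbiasedness and the law of $(I_t,s_t)$, the second is Fubini's theorem, and the third uses $D_t(0)=0$.

The event $\{I_t=i,\ s_t\in J\}$ has conditional probability at most $q_i|J|/A_i$. On this event $\wh h_{t,i}^2=A_i^2h_t^2/q_i^2$, which gives the second claim.
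\end{proof}

\section{Regrettable Delta-Bar-Delta Algorithm}\label{app:rdbd}

\subsection{Definition}

In this appendix, $\alpha_t$ and $h_t$ refer to RDBD \cite[Algorithm~1]{sy23}. It starts with $g_0=0$ and $h_0=0$. At step $t$ it draws $g_t$ at $x_t$ and computes $h_t=\langle g_t,g_{t-1}\rangle$. If $h_th_{t-1}<0$, it adds $\eta h_{t-1}g_{t-1}$ to $x_t$ and subtracts $\eta h_{t-1}$ from $\alpha_{t-1}$. It then sets $\alpha_t=\alpha_{t-1}+\eta h_t$ and $x_{t+1}=x_t-\alpha_tg_t$.

For $L=\sigma=\Delta=1$, the main theorem of \cite{sy23} prescribes $T=\lceil c_\gamma/\epsilon^2\rceil$, $\alpha_0=T^{-1/2}$ and $\eta=\gamma T^{-3/2}$.

\subsection{Counterexamples}

\begin{theorem}[Formal version of Theorem~\ref{thm:rdbd:informal}]\label{thm:rdbd}
The following hold.
\begin{itemize}
\item {\bf Part 1.} Fix $\gamma\in(0,1)$ and let $\epsilon$ be small enough. There is a problem with $L=\sigma=\Delta=1$ and unbiased gradients satisfying $\langle\nabla f(x_t),g_t\rangle=\|g_t\|_2^2/5$ on which RDBD, with the prescribed parameters, has $\|\nabla f(x_t)\|_2=2\epsilon$ for all $t\le T+1$. For each $2\le t<T$, with probability at least $1/4$ the adjustment of step $t$ is kept and $f(x_t-\alpha_tg_t)>f(x_t-\alpha_{t-1}g_t)$.
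\item {\bf Part 2.} For all $\alpha_0,\eta,L>0$ there is an $L$-smooth $f:\R\to\R$, bounded below and with $|f'|\le1$, on which RDBD with exact gradients has $|f'(x_t)|=1$ for all $t$. Moreover, $\sum_t(D_t(1/L)-D_t(\alpha_t))\ge T/(2L)-O(1)$ as $T\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
{\bf Proof of Part 1.} Put $R=(1-2\epsilon^2)/(2\epsilon)$. Let $\phi'$ equal $-2\epsilon$ on $(-\infty,R]$, rise linearly to $0$ on $[R,R+2\epsilon]$, and vanish afterwards. Take $f(x)=\phi(x^{(1)})$ on $\R^2$ and start at the origin, so that the gap is $1$. The oracle returns $\phi'(x^{(1)})\cdot(1,\pm2)$ with an independent uniform sign. It has the stated properties when $2\sqrt5\epsilon\le1$.

Since $|h_t|\le1$, all learning rates lie in $(0,2/\sqrt T)$. The first coordinate therefore never exceeds $4\epsilon\sqrt T\le4\sqrt{c_\gamma+1}$, which is less than $R$ for small $\epsilon$. So the gradient norm stays at $2\epsilon$.

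With probability $1/4$, the signs at steps $t-1,t,t+1$ alternate. Then $h_t=h_{t+1}=-12\epsilon^2$, so the adjustment is kept and $\alpha_t<\alpha_{t-1}$. In this region $f$ is strictly decreasing along $-g_t$, so the shorter step has the larger loss.

{\bf Proof of Part 2.} Define $\alpha_t=\alpha_0+(t-1)\eta$, $x_1=0$, $x_{t+1}=x_t+\alpha_t$ and $k_t=\lfloor L\alpha_t/(2\pi)\rfloor$. Let $f'=-1$ on $(-\infty,0]$, and let
\begin{align*}
f'(x)=-\cos\big(2\pi k_t(x-x_t)/\alpha_t\big)\qquad\text{for }x\in[x_t,x_{t+1}].
\end{align*}
Then $f'$ is $L$-Lipschitz and $f'(x_t)=-1$. Hence $h_t=1$ for $t\ge2$, nothing is retracted, and RDBD produces exactly these sequences.

For all large $t$ we have $k_t\ge1$. For such $t$, $f(x_{t+1})=f(x_t)$, and $|f-f(x_t)|\le2/L$ on $[x_t,x_{t+1}]$. Thus $f$ is bounded below and $\sum_tD_t(\alpha_t)=O(1)$. Smoothness gives $D_t(1/L)\ge1/(2L)$ for every $t$.
\end{proof}

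The appendix version of the descent lemma in \cite{sy23} additionally assumes that all hypergradients are bounded below by a positive constant. That hypothesis is absent from their main theorem, and under it no retraction ever occurs.

\section{Multiscale Delta-Bar-Delta (MDBD) Algorithm}\label{app:mdbd}

\subsection{Main Result}

From now on, $G:=\sum_t\E\|\nabla f(x_t)\|_2^2$.

\begin{theorem}[Main result, formal version of Theorem~\ref{thm:main:informal}]\label{thm:main}
Run Algorithm~\ref{alg:mdbd} under Assumption~\ref{ass:oracle}.
\begin{itemize}
\item {\bf Steeper Loss Descent.} Inequality \eqref{eq:base} holds, and \eqref{eq:sched} holds for all $i\in\cI$ and $V\ge0$.
\item {\bf Convergence.} Under Assumption~\ref{ass:smooth}, we have $\E\min_t\|\nabla f(x_t)\|_2\le\sqrt{G/T}$, and $G/T$ satisfies each bound of Theorem~\ref{thm:conv} under the conditions listed there.
\end{itemize}
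\end{theorem}

\begin{proof}
Combine Theorems~\ref{thm:descent} and~\ref{thm:conv} with Jensen's inequality. To obtain the form in Theorem~\ref{thm:main:informal}, note that $D_t(a)-D_t(\alpha_t)=f(x_{t+1})-f(x_t-ag_t)$.
\end{proof}

\subsection{Steeper Descent Guarantee}\label{sub:descent_proof}

\begin{theorem}\label{thm:descent}
Let Assumption~\ref{ass:oracle} hold. Let $i\in\cI$ and $A=A_i$.
\begin{itemize}
\item {\bf Part 1.} For every $T'\le T$,
\begin{align}\label{eq:base}
\E\sum_{t\le T'}(D_t(b)-D_t(\alpha_t))\le\delta.
\end{align}
\item {\bf Part 2.} Let $\Lambda:=\ln(2T)+|i|+\ln_+(\alpha_0\sigma^2/\delta)$. For every $V\ge0$,
\begin{align}\label{eq:sched}
\E\max_{a\in\cS(A,V)}\sum_t(D_t(a_t)-D_t(\alpha_t))\le\delta+C\Lambda^4\sigma^2\sqrt{A(A+V)T}.
\end{align}
\item {\bf Part 3.} Let $e=(i,j)$ with $j\in[n]$, and let $a\in[0,A]$ be a fixed multiple of $2^{-j}A$. Let $m_t$ be a moment bound at scale $i$, and put $S:=\sum_t\E m_t$. Then
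\begin{align}\label{eq:const}
\E\sum_t(D_t(a)-D_t(\alpha_t))\le\delta+A\Big(\frac{(\ell_e+2)2^j\sigma^2}{q_i}+\frac{4jS}{2^j\sigma^2}\Big).
\end{align}
\end{itemize}
\end{theorem}

\begin{proof}
We use Lemma~\ref{lem:ladder}, which compares one ladder with a schedule, and Lemma~\ref{lem:aggregate}, which compares the algorithm with one ladder. Both are proved below.

{\bf Proof of Part 1.} This is the first claim of Lemma~\ref{lem:aggregate}.

{\bf Proof of Part 2.} No schedule has variation above $A(T-1)$, so we may assume that $\rho:=AT/(A+V)\in[1,T]$. Let $j\ge1$ be least with $4^j\ge\rho$. Then $j\le n$ and $\sqrt\rho\le2^j\le2\sqrt\rho$. Add Part~2 of Lemma~\ref{lem:ladder} to Lemma~\ref{lem:aggregate}, with $e=(i,j)$ and $m_t=\sigma^4$. The left side of \eqref{eq:sched} is then at most
\begin{align*}
\delta+13j\,2^{-j}A\sigma^2T+\frac{2^j\sigma^2(A+V)}{q_i}\big(\ell_e+18j\ln(37T^3)\big).
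\end{align*}
Both $2^{-j}AT$ and $2^j(A+V)$ are at most $2\sqrt{A(A+V)T}$. Each of $j$, $\ell_e$ and $\ln(37T^3)$ is at most $C\Lambda$, and $1/q_i\le C\Lambda^2$. This proves \eqref{eq:sched}.

{\bf Proof of Part 3.} Part~1 of Lemma~\ref{lem:ladder} and Lemma~\ref{lem:aggregate} bound the left side by
\begin{align*}
\delta+\frac{\ell_e+2}{\eta_e}+(3j+1)\frac{\eta_eA^2S}{q_i}.
\end{align*}
Substitute the value of $\eta_e$ and use $3j+1\le4j$.
\end{proof}

\subsection{Convergence Guarantee}\label{sub:conv_proof}

\begin{theorem}\label{thm:conv}
Let Assumptions~\ref{ass:oracle} and~\ref{ass:smooth} hold.
\begin{itemize}
\item {\bf Part 1 (tuned base rate).} If $b=\sqrt{2(\Delta+\delta)/(L\sigma^2T)}$, then $G/T\le\sigma\sqrt{2L(\Delta+\delta)/T}$. If Assumption~\ref{ass:growth} holds and $b=\mu/L$, then $G/T\le2L(\Delta+\delta)/(\mu T)$.
\item {\bf Part 2 (untuned, strong growth).} Let Assumption~\ref{ass:growth} hold, let $b=0$, and suppose that $2^{-M}\le\mu/(L\alpha_0)\le2^M$. Put $\Gamma:=1+|\ln(L\alpha_0)|+\ln(1/\mu)+\ln_+(\alpha_0\sigma^2/\delta)$. Then
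\begin{align*}
\frac GT\le\frac{8L(\Delta+\delta)+C\sigma^2\Gamma^4}{\mu T}.
\end{align*}
\item {\bf Part 3 (untuned, general noise).} Suppose that each oracle call has conditional variance at most $\nu^2$, where $0<\nu\le\sigma$. Given a budget of $N$ calls, let $g_t$ average $B=\lceil N^{3/10}\rceil$ calls and let $g_t'$ average $B'=\lceil N^{1/5}\rceil$ calls. Take $T=\lfloor N/(B+B')\rfloor$, $b=0$, $M=n$ and $\delta=\alpha_0\sigma^2/N$. Then, for all large $N$,
\begin{align*}
\frac GT\le\big(1+O(N^{-1/10}\ln^3N)\big)\,\nu\sqrt{\frac{2L\Delta}N}.
\end{align*}
The threshold for $N$ and the implied constant depend only on $L,\Delta,\nu,\sigma,\alpha_0$.
\end{itemize}
\end{theorem}

\begin{proof}
For a deterministic $a\ge0$, we have
\begin{align}\label{eq:transfer}
aG-\frac{La^2}2\sum_t\E\|g_t\|_2^2\le\E\sum_tD_t(a)\le\Delta+\E\sum_t(D_t(a)-D_t(\alpha_t)),
\end{align}
where the first step uses smoothness and the unbiasedness of $g_t$, and the second uses $\sum_tD_t(\alpha_t)=f(x_1)-f(x_{T+1})\le\Delta$.

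{\bf Proof of Part 1.} Take $a=b$ in \eqref{eq:transfer} and apply \eqref{eq:base}. In the first case, $bG\le\Delta+\delta+Lb^2\sigma^2T/2=2(\Delta+\delta)$. In the second case, $\sum_t\E\|g_t\|_2^2\le G/\mu$, so $bG/2\le\Delta+\delta$.

{\bf Proof of Part 2.} Choose $i\in\cI$ with $A=A_i\in(\mu/(2L),\mu/L]$. Let $j\ge1$ be least with $2^j/j\ge16/\mu$, and put $e=(i,j)$. Minimality gives $2^j\le32j/\mu$. Hence $j\le C\Gamma$, and also $|i|\le C\Gamma$.

If $j>n$, then $G\le T\sigma^2\le2^j\sigma^2$, which proves the claim. Otherwise take $a=A$ and $m_t=\sigma^2\|g_t\|_2^2$, so that $S\le\sigma^2G/\mu$. The left side of \eqref{eq:transfer} is at least $AG/2$. Dividing by $A$ and applying \eqref{eq:const} gives
\begin{align*}
\frac G2\le\frac{\Delta+\delta}A+\frac{(\ell_e+2)2^j\sigma^2}{q_i}+\frac{4j}{2^j\mu}G\le\frac{2L(\Delta+\delta)}\mu+\frac{C\sigma^2\Gamma^4}\mu+\frac G4,
\end{align*}
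where the second step uses \eqref{eq:range} and the choices of $i$ and $j$. Rearranging proves the claim.

{\bf Proof of Part 3.} Averages of oracle calls are unbiased and bounded by $\sigma$, so Theorem~\ref{thm:descent} applies. Their variances are at most $\nu^2/B$ and $\nu^2/B'$. Put
\begin{align*}
a_*:=\sqrt{\frac{2\Delta B}{L\nu^2T}}=\Theta(N^{-1/5}),\qquad\zeta:=N^{-1/10}\ln^3N.
\end{align*}
Since $T=\Theta(N^{7/10})$, for large $N$ there is a ladder $e=(i,j)$ with $A=A_i\in[a_*,2a_*)$ and $2^j\in[N^{1/10},2N^{1/10})$. Each of $|i|$, $j$ and $\ell_e$ is $O(\ln N)$. Let $a$ be the largest multiple of $2^{-j}A$ that is at most $a_*$. Then $a\ge(1-2N^{-1/10})a_*$.

For $s\in[0,A]$, smoothness gives $\|\nabla f(x_t-sg_t)\|_2^2\le2\|\nabla f(x_t)\|_2^2+2L^2A^2\sigma^2$. So a moment bound at scale $i$ is
\begin{align*}
m_t=\|g_t\|_2^2\big(2\|\nabla f(x_t)\|_2^2+\kappa\big),\qquad\kappa:=2L^2A^2\sigma^2+\nu^2/B'=O(N^{-1/5}).
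\end{align*}
We have $\sum_t\E\|g_t\|_2^2\le G+T\nu^2/B$ and $T/B=\Theta(N^{2/5})$. Therefore
\begin{align*}
S\le2\sigma^2G+\kappa(G+T\nu^2/B)=O(G+N^{1/5}).
\end{align*}
The right side of \eqref{eq:const} is thus $O(\zeta)(1+a_*G)$. Also $La^2T\nu^2/(2B)\le\Delta$, because $a\le a_*$. Now \eqref{eq:transfer} gives
\begin{align*}
a(1-La/2)\,G\le2\Delta+O(\zeta)(1+a_*G).
\end{align*}
Since $a(1-La/2)\ge(1-O(\zeta))a_*$, we get $a_*G\le2\Delta(1+O(\zeta))$. Finally, $2\Delta/(a_*T)=\nu\sqrt{2L\Delta/(BT)}$ and $BT\ge(1-O(N^{-1/10}))N$.
\end{proof}

\subsection{Rounding a Schedule}

Neighbouring nodes of a ladder share a child. This lets a path of nodes follow a schedule without reacting to small oscillations.

\begin{lemma}\label{lem:round}
Fix a ladder $(i,j)$, let $A=A_i$, and let $a\in\cS(A,V)$. There are nodes $v_k(t)=(k,c_k(t))$, for $0\le k\le j$ and $t\in[T]$, with the following properties:
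\begin{itemize}
\item $|c_k(t)-a_t|<2w_k/3$;
\item $v_k(t)$ changes at most $6V/w_k$ times as $t$ runs through $[T]$;
\item $v_{k+1}(t)$ is a child of $v_k(t)$ for $k<j$.
\end{itemize}
\end{lemma}

\begin{proof}
Set $c_0(t)=A/2$. For $k\ge1$, let $c_k(1)$ be a point of level $k$ nearest to $a_1$. Keep the current point as long as its distance to $a_t$ is below $2w_k/3$, and otherwise replace it by a point nearest to $a_t$. This gives the first property.

A newly chosen point is within $w_k/2$ of the schedule. So the schedule moves by at least $w_k/6$ between consecutive choices, which gives the second property.

Every node of level $1$ is a child of the node of level $0$. For $k\ge1$, the difference $c_{k+1}(t)-c_k(t)$ is a multiple of $w_{k+1}$. Its absolute value is below $\frac23(w_k+w_{k+1})=2w_{k+1}$, and hence is at most $w_{k+1}$.
\end{proof}

\subsection{Upper Bound on the Regret of One Ladder}

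\begin{lemma}\label{lem:ladder}
Let Assumption~\ref{ass:oracle} hold. Fix a ladder $e=(i,j)$, and write $A=A_i$, $q=q_i$ and $\eta=\eta_e$.
\begin{itemize}
\item {\bf Part 1.} Let $a$ be a fixed point of level $j$. Let $m_t$ be a moment bound at scale $i$, and put $S=\sum_t\E m_t$. Then
\begin{align*}
\E\sum_t(D_t(a)-D_t(\pi_{t,e}))\le\frac2\eta+\frac{3j\eta A^2S}q.
\end{align*}
\item {\bf Part 2.} For every $V\ge0$,
\begin{align*}
\E\max_{a\in\cS(A,V)}\sum_t(D_t(a_t)-D_t(\pi_{t,e}))\le12j\,2^{-j}A\sigma^2T+\frac{18j\,2^j\sigma^2(A+V)}q\ln(37T^3).
\end{align*}
\end{itemize}
\end{lemma}

\begin{proof}
We first analyze one node $v=(k,c)$ with $k<j$, together with one child $u$. Put
\begin{align*}
\theta:=2^k\eta,\qquad\omega_t:=A^2m_t/q,\qquad H_t:=\wh h_{t,i}\one[|s_t-c|<w_k].
\end{align*}
By \eqref{eq:range} and Lemma~\ref{lem:unbiased} with $|J|=2w_k$,
\begin{align}\label{eq:local}
\theta|H_t|\le1/2,\qquad\theta\,\E_tH_t^2\le2\eta\omega_t.
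\end{align}
The second bound does not depend on the level $k$.

Let $z_t:=H_t\cdot(P_{t,u'}(s_t))_{u'\text{ child of }v}$. Then $p_{t+1,v}=\Pi(p_{t,v}+\theta z_t)$ at every step, and $\|z_t\|_2^2\le3H_t^2$. Let $\mathbf e_u$ be the vertex of the simplex corresponding to $u$.

Every walk from $v$ ends at distance less than $w_k$ from $c$. Hence $P_{t,u}(s)=P_{t,v}(s)$ whenever $|s-c|\ge w_k$, and so
\begin{align*}
X_t:=\langle\mathbf e_u-p_{t,v},z_t\rangle=\wh h_{t,i}\,(P_{t,u}(s_t)-P_{t,v}(s_t)),\qquad|X_t|\le|H_t|.
\end{align*}
Lemma~\ref{lem:unbiased} shows that $\E_tX_t$ equals
\begin{align*}
\Adv_t(v,u):=D_t(\pi_{t,u})-D_t(\pi_{t,v}).
\end{align*}

Put $Y_t:=X_t-\frac\theta2\|z_t\|_2^2$. Since projection is nonexpansive,
\begin{align*}
\|p_{t+1,v}-\mathbf e_u\|_2^2\le\|p_{t,v}-\mathbf e_u\|_2^2-2\theta Y_t.
\end{align*}
The simplex has squared diameter $2$. So for every time interval $K\subseteq[T]$,
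\begin{align}\label{eq:ogd}
\theta\sum_{t\in K}Y_t\le1.
\end{align}
From \eqref{eq:local} we get $|Y_t|\le2|H_t|$, and
\begin{align}\label{eq:Y}
\E_tY_t\ge\Adv_t(v,u)-3\eta\omega_t,\qquad\theta|Y_t|\le1,\qquad\theta\,\E_tY_t^2\le8\eta\omega_t.
\end{align}
Finally, the advantages telescope along the nodes of Lemma~\ref{lem:round}:
\begin{align}\label{eq:telescope}
D_t(c_j(t))-D_t(\pi_{t,e})=\sum_{k=0}^{j-1}\Adv_t(v_k(t),v_{k+1}(t)).
\end{align}

{\bf Proof of Part 1.} For the constant schedule $a$, the nodes of Lemma~\ref{lem:round} are deterministic and do not change, and $c_j(t)=a$. By \eqref{eq:ogd} and \eqref{eq:Y}, level $k$ contributes at most $2^{-k}/\eta+3\eta A^2S/q$ to the expected sum of \eqref{eq:telescope} over $t$. Summing over $k$ proves the claim.

{\bf Proof of Part 2.} The best schedule depends on the run, so we need a bound that holds for all nodes and time intervals together. Take $m_t=\sigma^4$, so that $\eta\omega_t=w_j\sigma^2$. We have
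\begin{align*}
\E_t\exp(-\theta Y_t)\le1-\theta\E_tY_t+\theta^2\E_tY_t^2\le\exp\big(-\theta(\Adv_t(v,u)-11w_j\sigma^2)\big),
\end{align*}
where the first step uses $\exp(-x)\le1-x+x^2$ for $|x|\le1$, and the second uses \eqref{eq:Y}.

Define
\begin{align*}
Z(v,u,K):=2^k\eta\sum_{t\in K}\big(\Adv_t(v,u)-11w_j\sigma^2\big).
\end{align*}
Iterating the conditional expectations gives $\E\exp(Z(v,u,K)-\theta\sum_{t\in K}Y_t)\le1$. By \eqref{eq:ogd}, it follows that $\E\exp Z(v,u,K)\le3$.

There are at most $2^{j+1}\le4T$ nodes with $k<j$, each with at most three children, and at most $T^2$ time intervals. Let $Z$ be the maximum of $0$ and all the variables $Z(v,u,K)$. Jensen's inequality gives
\begin{align}\label{eq:Z}
\E Z\le\ln(1+36T^3)\le\ln(37T^3).
\end{align}

Now fix an outcome of the run and any $a\in\cS(A,V)$. By Lemma~\ref{lem:round}, the pair $(v_k(t),v_{k+1}(t))$ changes at most $18V/w_k$ times. Split $[T]$ into the maximal intervals on which this pair is constant, and apply the definition of $Z$ on each of them. This gives
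\begin{align*}
\sum_t\Adv_t(v_k(t),v_{k+1}(t))\le11w_j\sigma^2T+\Big(1+\frac{18V}{w_k}\Big)\frac Z{2^k\eta}=11w_j\sigma^2T+\Big(2^{-k}+\frac{18V}A\Big)\frac Z\eta.
\end{align*}
Also $D_t(a_t)-D_t(c_j(t))\le w_j\sigma^2$, because $D_t$ is $\sigma^2$-Lipschitz. Summing over $k$ in \eqref{eq:telescope}, we obtain
\begin{align*}
\sum_t(D_t(a_t)-D_t(\pi_{t,e}))\le12jw_j\sigma^2T+18j\,\frac{A+V}{A\eta}\,Z.
\end{align*}
The right side does not depend on $a$. Take the maximum over $a$, then take expectations and use \eqref{eq:Z}.
\end{proof}

\subsection{Upper Bound on the Cost of Combining Ladders}

\begin{lemma}\label{lem:aggregate}
Let Assumption~\ref{ass:oracle} hold. Then $\E\sum_{t\le T'}(D_t(b)-D_t(\alpha_t))\le\delta$ for every $T'\le T$. Moreover, for every ladder $e=(i,j)$ and every moment bound at scale $i$ with $S=\sum_t\E m_t$,
\begin{align*}
\E\sum_t(D_t(\pi_{t,e})-D_t(\alpha_t))\le\delta+\frac{\ell_e}{\eta_e}+\frac{\eta_eA_i^2S}{q_i}.
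\end{align*}
\end{lemma}

\begin{proof}
Since $b\le A_i$ for all $i\in\cI$, Lemma~\ref{lem:unbiased} and the sampling rule for $\alpha_t$ give
\begin{align}\label{eq:r}
\E_tr_{t,e}=D_t(\pi_{t,e})-D_t(b),\qquad\E_tr_{t,e}^2\le\frac{A_i^2m_t}{q_i},\qquad\E_t\langle y_t,r_t\rangle=\E_tD_t(\alpha_t)-D_t(b).
\end{align}
By \eqref{eq:range} we have $\eta_e|r_{t,e}|\le1/2$, so all weights stay positive.

Put $W_t:=\sum_ey_{t,e}/\eta_e$. Then $W_1\le\delta$, and
\begin{align*}
W_t+\langle y_t,r_t\rangle-W_{t+1}=\sum_ey_{t+1,e}\frac{\exp(\eta_e\lambda_t)-1}{\eta_e}\ge\lambda_t\sum_ey_{t+1,e}=\lambda_t,
\end{align*}
where the first step is the update rule, the second uses $\exp(x)\ge1+x$, and the third holds because the new weights sum to one whenever $\lambda_t>0$. Summing over $t$ gives
\begin{align}\label{eq:wealth}
\sum_{t\le T'}\langle y_t,r_t\rangle\ge-\delta+\sum_{t\le T'}\lambda_t\ge-\delta.
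\end{align}
Together with \eqref{eq:r}, this proves the first claim.

Next, $y_{T+1,e}\le1$, and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. Hence
\begin{align*}
0\ge\ln y_{T+1,e}\ge-\ell_e+\eta_e\sum_tr_{t,e}-\eta_e^2\sum_tr_{t,e}^2-\eta_e\sum_t\lambda_t.
\end{align*}
Inserting the resulting lower bound on $\sum_t\lambda_t$ into \eqref{eq:wealth} yields
\begin{align*}
\sum_t\big(r_{t,e}-\langle y_t,r_t\rangle\big)\le\delta+\frac{\ell_e}{\eta_e}+\eta_e\sum_tr_{t,e}^2.
\end{align*}
Take expectations and apply \eqref{eq:r}.
\end{proof}

\section{Lower Bound}\label{app:lower}

We consider any randomized rule that, at step $t$, makes at most one oracle call on the line $\{x_t-sg_t:s\in\R\}$ and chooses $\alpha_t\ge0$. The rule may know $A$, $V$, $\sigma$ and $T$. The directions in our construction are prescribed in advance, as Assumption~\ref{ass:oracle} permits. They are not stochastic gradients.

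\begin{theorem}\label{thm:lower}
Let $A,\sigma>0$ and $V\ge0$ satisfy $A+V\le A\sqrt T$. For every such rule, there is an instance satisfying Assumption~\ref{ass:oracle}, with $f$ bounded and $(1/A)$-smooth, and a deterministic schedule $a\in\cS(A,V)$ such that
\begin{align*}
\E\sum_t(D_t(a_t)-D_t(\alpha_t))\ge\frac{\sigma^2}{3200}\sqrt{A(A+V)T}.
\end{align*}
\end{theorem}

\begin{proof}
The rescaling $f\mapsto\sigma^2Af(\cdot/(\sigma A))$ reduces the claim to $A=\sigma=1$. Put
\begin{align*}
m:=1+\lfloor V\rfloor,\qquad k:=\lfloor T/m\rfloor,\qquad\kappa:=\frac1{200\sqrt k}.
\end{align*}
Since $m^2\le T$, we have $k\ge m$.

{\bf The instances.} Let $\chi'$ vanish outside $[0,k+2]$, equal $1$ on $[1,k+1]$, and interpolate linearly on the two remaining intervals. Let $\chi(0)=0$, so that $0\le\chi\le k+1\le2k$. For $z$ drawn uniformly from $\{\kappa,-3\kappa\}^m$, define
\begin{align*}
f_z(x):=-\sum_{l=1}^mz_l\,\chi(x^{(l)}),\qquad x_1=0\in\R^m.
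\end{align*}
This function is bounded and $1$-smooth.

Split the first $mk$ steps into $m$ epochs of length $k$. In epoch $l$, the direction is minus the $l$-th basis vector. The oracle returns every partial derivative exactly, except the $l$-th. It replaces that one by a variable in $\{-\frac12,\frac12\}$ with the correct mean. The squared norm of its answer is at most $\frac14+9\kappa^2m\le1$. In any leftover steps, the direction is zero and the oracle is exact.

During epoch $l$, the schedule equals $1$ if $z_l=\kappa$ and equals $0$ otherwise. It keeps its last value in the leftover steps. Its variation is at most $m-1\le V$.

{\bf Information in one epoch.} Fix $l$ and condition on the other entries of $z$. Let $\E_+$ and $\E_-$ refer to $z_l=\kappa$ and $z_l=-3\kappa$. All queries before epoch $l$ have $x^{(l)}=0$, so they reveal nothing about $z_l$.

Each query in epoch $l$ returns one Bernoulli variable. Its two possible parameters lie in $[\frac14,\frac34]$ and differ by at most $4\kappa$. The Kullback--Leibler divergence of one answer is therefore at most $(4\kappa)^2/(3/16)\le86\kappa^2$. By the chain rule and Pinsker's inequality, the two laws of the history through epoch $l$ have total variation distance at most $\sqrt{43k\kappa^2}<1/24$.

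{\bf Regret in one epoch.} Let $0=u_1\le\dots\le u_{k+1}$ be the successive values of $x^{(l)}$ during the epoch. Put
\begin{align*}
X:=\chi(u_{k+1}),\qquad Q:=\sum_{r=1}^k\big(\chi(u_r+1)-\chi(u_r)\big).
\end{align*}
The regret in this epoch is $\kappa(Q-X)$ if $z_l=\kappa$, and $3\kappa X$ otherwise.

If $u_{k+1}\le k$, then each term of $Q$ is at least $1/2$. If $u_{k+1}>k$, then $X\ge k-1/2$. In both cases $Q+X\ge k/2$. So the regret averaged over $z_l$ is
\begin{align*}
\frac\kappa2\big(\E_+[Q-X]+3\E_-X\big)\ge\frac\kappa2\Big(\E_+[Q+2X]-\frac{3\cdot2k}{24}\Big)\ge\frac{\kappa k}8,
\end{align*}
where the first step uses $0\le X\le2k$ and the bound on total variation distance.

Summing over the epochs, the regret averaged over $z$ is at least $m\sqrt k/1600$. Since $k\ge T/(2m)$ and $m\ge(1+V)/2$, this is at least $\sqrt{(1+V)T}/3200$. Some fixed $z$ attains at least the average.
\end{proof}

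\end{document}
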